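# The stochastic value function for convex Lagrangians in metric measure spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $(S,d,m)$ be an $RCD(K,\infty)$ space with $m$ a probability measure. We prove Fleming's theorem on $S$ for convex superlinear Lagrangians of arbitrary growth which depend on the drift through its norm and satisfy a Lipschitz condition in space. For every bounded Borel final cost, the value function is defined at each point, is Lipschitz in space before the final time, and solves the viscous Hamilton-Jacobi equation. On infinitesimally Hilbertian spaces without curvature bounds, it is still the unique bounded weak solution if the convex Hamiltonian grows at most quadratically. This threshold is exact: for each convex superquadratic Hamiltonian $h(|p|)$, there are a compact infinitesimally Hilbertian space and a Lipschitz final condition for which no bounded solution exists.

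## Introduction

On the torus $\mathbf T^d$, let a particle start from $x$ at time $t<0$ and obey $dx_\tau=V(\tau,x_\tau)d\tau+dB_\tau$. Given a Lagrangian $L$, convex in the velocity, and a final cost $g$, the stochastic value function is
$$u(t,x)=\inf_V E\Big\{\int_t^0L(\tau,x_\tau,V(\tau,x_\tau))\,d\tau+g(x_0)\Big\}.$$
For regular data, Fleming's theorem [7] says that $u$ solves
$$\partial_tu+\tfrac12\Delta u=H(t,x,\nabla u),\qquad t<0, \tag{1}$$
with $u(0)=g$, where
$$H(t,x,p)=\sup_v\,[-\langle v,p\rangle-L(t,x,v)]. \tag{2}$$
The laws $\mu_\tau$ of $x_\tau$ solve the Fokker-Planck equation with drift $V$, and the expected cost is
$$J(\mu,V)=\int_t^0d\tau\int L(\tau,x,V(\tau,x))\,d\mu_\tau(x)+\int g\,d\mu_0. \tag{3}$$
In this form the problem makes sense on a metric measure space.

Bessi [2] proved Fleming's theorem on compact $RCD(K,\infty)$ spaces for $L=\frac12|v|^2-F(t,x)$. He takes $F$ of class $C^1$ in time and Lipschitz in space, $e^{-g}$ Lipschitz and in the domain of the Laplacian, and curves $\mu_\tau$ with bounded densities. Gigli and Tamanini [10] proved the related duality formulas for the entropic cost on $RCD^*(K,N)$ spaces. Gigli, Tamanini and Trevisan [11] obtained gradient and Laplacian estimates, and the vanishing viscosity limit, on $RCD(K,\infty)$ spaces. In all three papers the Hamiltonian is quadratic, so that the Hopf-Cole transform $w=e^{-u}$ makes (1) linear.

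Other Hamiltonians have been treated when the space has a linear structure. The superquadratic case is studied on $\mathbf R^d$ in [12] and [6], and for Ornstein-Uhlenbeck operators on Hilbert spaces in [17] and [18]. For Dirichlet forms and fractals, [13], [16] and [20] treat nonlinearities growing at most linearly in the gradient. We know of no version of Fleming's theorem on $RCD$ spaces beyond the Hopf-Cole case.

Here we work without that transform. We first allow the particle only finitely many speeds, which makes the Hamiltonian Lipschitz. We then use the curvature to bound the gradient independently of the speeds allowed. A second use of the curvature lets us compare the solution with Fokker-Planck curves whose drift is merely integrable.

We fix $T>0$ and set $Q=[-T,0]\times S$. Gradients and drifts take values in a Hilbert space $Y$ (section 1). Our hypotheses on the Lagrangian are the following.

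**(L)** The function $L\colon Q\times Y\to[0,+\infty]$ and the function $H$ of (2) are Borel. $L$ is convex and lower semicontinuous in $v$, $L(t,x,0)\le M$, and $L(t,x,v)/|v|\to+\infty$ as $|v|\to+\infty$, uniformly in $(t,x)$.

**(LL)** $L(t,x,v)=\ell(t,x,|v|)$, and there is $C_0\ge1$ such that, for each $(t,a)$, either $\ell(t,\cdot,a)\equiv+\infty$ or
$$\sup\ell(t,\cdot,a)+Lip(\ell(t,\cdot,a))\le C_0\,[1+\inf\ell(t,\cdot,a)]<+\infty .$$

The condition $L\ge0$ is a normalisation, since adding a constant to $L$ adds a multiple of $t$ to $u$. Up to this, both hypotheses hold for $H=c(t,x)|p|^\gamma+F(t,x)$ with any $\gamma>1$, for $H=|p|+F$ and for $H=e^{|p|}+F$. Here $c$ and $F$ are bounded, Borel and uniformly Lipschitz in $x$, with $\inf c>0$.

In section 4 we define two classes of solutions $(\mu,V)$ of the Fokker-Planck equation with $\mu_t=\nu$ and $\mu_\tau=\rho_\tau m$ for $\tau>t$. In $\mathcal A_1(t,\nu)$ we only ask that $\rho V$ be integrable. In $\mathcal A_2(t,\nu)$ the densities and $\rho V$ are square integrable.

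**Theorem 1.** *Let $(S,d,m)$ be an $RCD(K,\infty)$ space, not necessarily compact, with $m$ a probability measure of full support. Let (L) and (LL) hold and let $g$ be bounded and Borel. Then there is a bounded continuous function $u\colon[-T,0)\times S\to\mathbf R$ with the following properties, where $C$ depends only on $K,T,M,C_0$ and $\|g\|_\infty$.*

*1) $Lip(u(t,\cdot))\le C|t|^{-1/2}$. For all $s<0$ we have $u\in H^1([-T,s],L^2)\cap L^2([-T,s],D(\Delta))$, and (1) holds a.e. If $g$ is continuous at $x$, then $u(t,y)\to g(x)$ as $(t,y)\to(0,x)$.*

*2) For all $t\in[-T,0)$ and every Borel probability measure $\nu$, Dirac masses included,*
$$\int_Su(t,x)\,d\nu(x)=\inf\{J(\mu,V):(\mu,V)\in\mathcal A_1(t,\nu)\}. \tag{4}$$

*3) If $g$ is also Lipschitz, then $Lip(u(t,\cdot))\le Lip(g)+C$ and we can take $s=0$ in point 1). Moreover, $u$ is the only weak solution of (1) with $u(0)=g$ and bounded gradient.*

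*4) If $g$ is also Lipschitz, the infimum in (4) is a minimum. A pair is minimal if and only if $-V\in\partial_pH(\cdot,\nabla u)$ holds $d\mu_\tau d\tau$-a.e. If in addition $H$ is differentiable in $p$, the minimal pair is unique up to null sets.*

The curves of [2] belong to $\mathcal A_1$, and the solution found there has bounded gradient. Thus theorem 1 extends the Hamilton-Jacobi equation and the variational formula of [2]. The regularity in time is $H^1$ instead of $C^1$ because our $L$ is only measurable in $t$.

The second theorem says for which Hamiltonians the curvature is needed. Its first two points do not use (LL), so $L$ may be anisotropic and merely measurable in $x$.

**Theorem 2.** *In the Dirichlet form setting of section 1, which includes all infinitesimally Hilbertian spaces with a probability measure of full support, let (L) hold and let $g$ be bounded and Borel.*

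*1) There is a bounded function $u$ such that (4) holds, with $\mathcal A_2$ in place of $\mathcal A_1$, for all $t\in[-T,0)$ and all probability measures $\nu$ with density in $L^2(m)$.*

*2) If $H\le C_1(1+|p|^2)$ for some $C_1>0$, then $u$ is the unique bounded weak solution of (1) on $[-T,0]$ with $u(0)=g$.*

*3) Conversely, let $h\colon[0,+\infty)\to[0,+\infty)$ be convex, with $h(0)=0$ and $\limsup_{r\to+\infty}h(r)/r^2=+\infty$. There are a compact infinitesimally Hilbertian space and a 1-Lipschitz $g$ such that, for $H=h(|p|)$, no bounded weak solution of (1) on $[-T,0)$ converges to $g$ in measure as $t\to0$.*

We do not claim that the infimum is attained in theorem 2, or in theorem 1 when $g$ is not Lipschitz.

Several ideas come from elsewhere. The gradient estimate is a form of Bernstein's method and rests on Savaré's inequality [19]; on $\mathbf R^d$, the rate $|t|^{-1/2}$ appears in [12] and [6]. Point 2) of theorem 2 adapts the exponential test functions of [3] and [15] and the convexity argument of [5]. Delbaen, Hu and Bao [6] found the quadratic threshold for backward stochastic equations with bounded, path-dependent final data. In point 3) of theorem 2 the datum is a Lipschitz function of the position, and the obstruction comes from the space. As in [2], we solve Fokker-Planck through its adjoint.

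Section 1 collects the linear theory. In section 2 we construct $u$ and treat quadratic growth, and in section 3 we prove the gradient estimate. Sections 4 and 5 give the two inequalities of (4). Section 6 contains the counterexample.

## § 1. Preliminaries and notation

Throughout, $(S,d)$ is complete and separable, and $m$ is a Borel probability measure of full support. We write $\|\cdot\|$ for the norm of $L^2=L^2(m)$. When no measure is displayed, $\int$ is taken with respect to $m$ and $\iint$ with respect to $d\tau\,dm$. We usually omit the arguments $(t,x)$ of $L$ and $H$.

In the *Dirichlet form setting* we are given a symmetric Dirichlet form $\mathcal E$ on $L^2$ with $1\in D(\mathcal E)$, a separable Hilbert space $Y\neq\{0\}$ and a linear map $\nabla\colon D(\mathcal E)\to L^2(m;Y)$ such that:

- $\mathcal E(f,\psi)=\int\langle\nabla f,\nabla\psi\rangle$;
- $\nabla\eta(f)=\eta'(f)\nabla f$ for Lipschitz $\eta\in C^1(\mathbf R)$, and the Leibniz rule holds for bounded functions;
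- $\nabla f=\nabla\psi$ a.e. on $\{f=\psi\}$.

This is the usual calculus of strongly local forms with a carré du champ ([4], [13]). It applies when $S$ is infinitesimally Hilbertian, i.e. when Cheeger's energy $Ch$ is quadratic. In that case one takes $\mathcal E=2Ch$ and embeds the tangent module of [9] in $L^2(m;\ell^2)$.

Let $\Delta$ be the generator of $\mathcal E$ and let $P_s=e^{s\Delta/2}$. This semigroup preserves positivity and constants and contracts every $L^p$. It is strongly continuous on $L^1$, $L^2$ and $D(\mathcal E)$ ([8]).

In the *$RCD$ setting*, $(S,d,m)$ is $RCD(K,\infty)$ and $\mathcal E=2Ch$. We put $\kappa=\max(0,-K/2)$ and use three known facts. The first two are in section 6 of [1] (see also section 2.1 of [11]), and the third is proved in [19].

**(R1)** Bounded Lipschitz functions belong to $D(\mathcal E)$ and satisfy $|\nabla f|\le Lip(f)$. Conversely, if $f\in D(\mathcal E)$ and $|\nabla f|\le N$, then $f$ has an $N$-Lipschitz representative, which we always choose.

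**(R2)** For bounded Borel $f$, $P_sf(x)$ is the integral of $f$ against a Borel probability kernel, and $Lip(P_sf)\le c\,s^{-1/2}\|f\|_\infty$ for $0<s\le\max(1,T)$, with $c=c(K,T)$.

**(R3)** $|\nabla P_sf|\le e^{\kappa s}P_s|\nabla f|$ a.e., for all $f\in D(\mathcal E)$.

Since balls have positive measure, we also have:

**(R4)** A uniformly Lipschitz sequence which converges in $L^2$ converges at every point.

We return to the Dirichlet form setting. For a compact interval $I$, let $W(I)=C(I,L^2)\cap L^2(I,D(\mathcal E))$. We denote by $A$ the weak form of $\partial_t+\frac12\Delta$. Namely, for $w\in W(I)$ and $f\in L^1(I\times S)$, the equation $Aw=f$ means that
$$\int[w(s)-w(t)]\psi-\frac12\int_t^s\mathcal E(w,\psi)\,d\tau=\int_t^s\!\!\int f\psi$$
for all $t<s$ in $I$ and all bounded $\psi\in D(\mathcal E)$. A *weak solution* of (1) on $I$ is a function $w\in W(I)$ with $H(\nabla w)\in L^1(I\times S)$ and $Aw=H(\nabla w)$. On $[-T,0)$ we ask this on every compact subinterval.

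**Lemma 1.1.** *Let $I$ have right endpoint $s$, and let $t\in I$.*

*1) For $\gamma\in L^2$ and $f\in L^2(I\times S)$ there is a unique $w\in W(I)$ with $Aw=f$ and $w(s)=\gamma$. It depends continuously on $(\gamma,f)$ and is given by*
$$w(t)=P_{s-t}\gamma-\int_t^sP_{\tau-t}f(\tau)\,d\tau. \tag{1.1}$$
*If $\gamma\in D(\mathcal E)$, then $w\in H^1(I,L^2)\cap L^2(I,D(\Delta))$. If $\gamma\in D(\Delta)$ and $f\in L^2(I,D(\mathcal E))$, then $\partial_tw,\Delta w\in L^2(I,D(\mathcal E))$.*

*2) Let $Aw=f$ and $\eta\in C^2(\mathbf R)$. Suppose either that $w$ is bounded, or that $f\in L^2(I\times S)$ and $\eta''$ is bounded. Then*
$$\int\eta(w(t))+\frac12\int_t^s\!\!\int\eta''(w)|\nabla w|^2=\int\eta(w(s))-\int_t^s\!\!\int\eta'(w)f. \tag{1.2}$$

*3) If $Aw=f\in L^2(I\times S)$ and $\beta>0$, then*
$$e^{\beta t}\|w^+(t)\|^2+\int_t^se^{\beta\tau}\|\nabla w^+\|^2d\tau\le e^{\beta s}\|w^+(s)\|^2+\frac1\beta\int_t^se^{\beta\tau}\|1_{\{w>0\}}f^-\|^2d\tau. \tag{1.3}$$
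*The same holds with $w$ and $f$ in place of $w^+$ and $1_{\{w>0\}}f^-$.*

**Proof.** Point 1) is standard and follows from the spectral theorem. Its last assertion is the preceding one applied to $(1-\Delta)^{1/2}w$.

For 2), if $w$ is bounded we may assume that $\eta'$ and $\eta''$ are bounded. Testing the equation with $P_\epsilon\psi$, $\psi\in L^\infty$, shows that $P_\epsilon w$ is absolutely continuous in $L^1$, with derivative $P_\epsilon f-\frac12\Delta P_\epsilon w$. The ordinary chain rule and an integration by parts give (1.2) for $P_\epsilon w$ and $P_\epsilon f$. As $\epsilon\to0$, $P_\epsilon w\to w$ in $W(I)$ and $P_\epsilon f\to f$ in $L^1$, or in $L^2$ in the second case. This gives (1.2).

When $f\in L^2$, (1.2) extends by approximation to $\eta(r)=(r^+)^2$. Hence
$$\frac{d}{d\tau}\|w^+\|^2=\|\nabla w^+\|^2+2\int w^+f\ge\|\nabla w^+\|^2-\beta\|w^+\|^2-\frac1\beta\|1_{\{w>0\}}f^-\|^2,$$
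which integrates to (1.3). Adding (1.3) for $-w$ gives the last assertion. ∎

## § 2. The Hamilton-Jacobi equation

We begin with Lipschitz Hamiltonians, in the Dirichlet form setting.

**Lemma 2.1.** *Let $G\colon Q\times Y\to\mathbf R$ be Borel and $N$-Lipschitz in $p$, with $G(0)\in L^2(Q)$. Let $\gamma\in L^2$.*

*1) There is a unique $w\in W([-T,0])$ with $Aw=G(\nabla w)$ and $w(0)=\gamma$. If $G$ is replaced by $G-f$, the solution depends continuously on $(\gamma,f)\in L^2\times L^2(Q)$.*

*2) If $Av\in L^2(Q)$, $Av\ge G(\nabla v)$ and $v(0)\le\gamma$, then $v\le w$. The same holds with all three inequalities reversed.*

*3) In the $RCD$ setting, let $\gamma$ and $G(0)$ be bounded. Then*
$$Lip(w(t))\le C_N\big[\min\{|t|^{-1/2}\|\gamma\|_\infty,\,Lip(\gamma)\}+\|G(0)\|_\infty\big],$$
*where $C_N$ depends only on $N$, $K$ and $T$.*

**Proof.** To $\xi\in L^2(Q;Y)$ associate $\nabla w$, where $Aw=G(\xi)$ and $w(0)=\gamma$. By point 3) of lemma 1.1, this map is a contraction for the weight $e^{\beta\tau}$ when $\beta>N^2$. This gives existence and uniqueness, and the same estimate gives continuous dependence. For 2), we have $A(v-w)\ge-N|\nabla(v-w)|$, so (1.3) with $\beta>N^2$ gives $(v-w)^+=0$.

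For 3), consider the iterates $w^0=0$, $Aw^{k+1}=G(\nabla w^k)$, $w^{k+1}(0)=\gamma$. They converge to $w$ in $W([-T,0])$. Let $\alpha\in\{0,\frac12\}$, and put $D_0=Lip(\gamma)$ and $D_{1/2}=\|\gamma\|_\infty$. We claim that, for suitable $C'$ and $\beta$ depending only on $N,K,T$,
$$Lip(w^k(t))\le 2C'e^{\beta|t|}\big[D_\alpha|t|^{-\alpha}+\|G(0)\|_\infty\big]. \tag{2.1}$$
Indeed, (1.1) and (R1)–(R3) give, with $C'=C'(K,T)$,
$$Lip(w^{k+1}(t))\le C'\big[D_\alpha|t|^{-\alpha}+\|G(0)\|_\infty\big]+cN\int_t^0(\tau-t)^{-1/2}Lip(w^k(\tau))\,d\tau .$$
Moreover,
$$|t|^\alpha\int_t^0(\tau-t)^{-1/2}|\tau|^{-\alpha}e^{-\beta(\tau-t)}d\tau=|t|^{1/2}\int_0^1\theta^{-1/2}(1-\theta)^{-\alpha}e^{-\beta|t|\theta}d\theta .$$
This tends to $0$ as $\beta\to+\infty$, uniformly in $t\in[-T,0)$. Choose $\beta$ so that $cN$ times this quantity is at most $\frac12$ for both values of $\alpha$. Then (2.1) follows by induction, and (R4) concludes the proof. ∎

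From now on (L) holds and $g$ is bounded. Thus $H\ge-M$, $H(0)\le0$, and $H$ is bounded when $p$ is bounded. Being convex, $H$ is Lipschitz in $p$ on bounded sets, uniformly in $(t,x)$.

We call $(H_n)$ an *approximating sequence* if each $H_n$ is Borel, convex and Lipschitz in $p$ uniformly in $(t,x)$, and $-M\le H_n\nearrow H$ pointwise. One example is $H_n(p)=\inf_q[H(q)+n|p-q|]$; under (LL) we shall use a different one. By convexity, the $H_n$ are uniformly Lipschitz on bounded sets. Therefore
$$p_n\to p\quad\Longrightarrow\quad H_n(p_n)\to H(p). \tag{2.2}$$
Let $u_n$ solve $Au_n=H_n(\nabla u_n)$ with $u_n(0)=g$, and set $B=\|g\|_\infty+MT$.

**Lemma 2.2.** *The sequence $u_n$ decreases and $|u_n|\le B$. Its limit $u$ belongs to $L^2([-T,0],D(\mathcal E))$, and $\nabla u_n\rightharpoonup\nabla u$ weakly in $L^2(Q;Y)$.*

**Proof.** Point 2) of lemma 2.1 gives $u_{n+1}\le u_n$ and $-\|g\|_\infty\le u_n\le\|g\|_\infty+M|t|$. Since $Au_n\ge-M$, formula (1.2) with $\eta(r)=\frac12(r+B)^2$ gives $\frac12\iint|\nabla u_n|^2\le2B^2+2BMT$. The rest follows by weak compactness. ∎

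This limit $u$ is the function of theorems 1 and 2.

**Lemma 2.3.** *If $H\le C_1(1+|p|^2)$, then $u$ is the unique bounded weak solution of (1) on $[-T,0]$ with $u(0)=g$.*

**Proof. Existence.** Let $k\ge n$ and $z=u_n-u_k\ge0$. With $C_2=3C_1+M$,
$$-Az\le C_1(1+|\nabla u_k|^2)+M\le C_2\big(1+|\nabla z|^2+|\nabla(u_n-u)|^2+|\nabla u|^2\big).$$
Define $\eta$ by $\eta(0)=0$ and $\eta'(r)=(e^{4C_2r}-1)/(2C_2)$, so that $\frac12\eta''-C_2\eta'=1+C_2\eta'$. Since $z(0)=0$, (1.2) gives
$$\iint(1+C_2\eta'(z))|\nabla z|^2\le C_2\iint\eta'(z)\big(1+|\nabla(u_n-u)|^2+|\nabla u|^2\big).$$
Let $k\to+\infty$. Then $z\to u_n-u$ boundedly and a.e., and the gradients converge weakly. We use lower semicontinuity on the left and dominated convergence on the right. After cancelling the common term,
$$\iint|\nabla(u_n-u)|^2\le C_2\iint\eta'(u_n-u)(1+|\nabla u|^2).$$
The right side tends to $0$ as $n\to+\infty$. By (2.2) and Vitali's theorem, $H_n(\nabla u_n)\to H(\nabla u)$ in $L^1(Q)$. By (1.1), $u_n$ converges in $C([-T,0],L^1)$, and hence in $C([-T,0],L^2)$ because it is bounded. Thus $u$ is a weak solution with $u(0)=g$.

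**Uniqueness.** Let $v_1,v_2$ be bounded weak solutions with final value $g$. For $\theta\in(0,1)$, put
$$y=\frac{\theta v_1-v_2}{1-\theta}-\|g\|_\infty-C_1|t| .$$
Then $y(0)\le0$ and $\nabla v_2=\theta\nabla v_1+(1-\theta)(-\nabla y)$. By convexity,
$$Ay\ge-H(-\nabla y)+C_1\ge-C_1|\nabla y|^2 .$$
Take $\eta(0)=0$ and $\eta'(r)=(r^+)^2e^{2C_1r}$. Since $\eta''\ge2C_1\eta'$, (1.2) gives $\int\eta(y(t))\le0$, that is $y\le0$. Multiplying by $1-\theta$ and letting $\theta\to1$, we get $v_1\le v_2$. By symmetry, $v_1=v_2$. ∎

## § 3. The gradient estimate

In this section we are in the $RCD$ setting, and (L) and (LL) hold. The first lemma is a form of Bochner's inequality, known from [19] and [9]. We derive it from (R3) in the form we need.

**Lemma 3.1.** *Let $f\in D(\Delta)$ and $z=|\nabla f|$. Let $\mathbf e=\nabla f/z$ on $\{z>0\}$ and $\mathbf e=0$ elsewhere. Then $z\in D(\mathcal E)$ and $\mathcal E(z,z)\le\|\Delta f\|^2+2\kappa\mathcal E(f,f)$. If also $\Delta f\in D(\mathcal E)$, then*
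$$\frac12\int\psi\langle\mathbf e,\nabla\Delta f\rangle\le-\frac12\mathcal E(\psi,z)+\kappa\int\psi z\qquad\text{for all }\psi\in D(\mathcal E),\ \psi\ge0. \tag{3.1}$$

**Proof.** By (R3), $\langle\mathbf e,\nabla P_sf\rangle\le e^{\kappa s}P_sz$, with equality at $s=0$. Multiplying by $z$ and integrating,
$$\frac2s\int z(z-P_sz)\le\frac2s\big[\mathcal E(f,f)-e^{-\kappa s}\mathcal E(f,P_sf)\big].$$
As $s\searrow0$, the right side tends to $\|\Delta f\|^2+2\kappa\mathcal E(f,f)$. By the spectral theorem, the left side tends to $\mathcal E(z,z)$ if $z\in D(\mathcal E)$, and to $+\infty$ otherwise. This proves the first assertion.

For (3.1), multiply by $\psi$ instead, integrate, and compare the right derivatives at $s=0$. This is allowed because $(P_sf-f)/s\to\frac12\Delta f$ in $D(\mathcal E)$. ∎

Let $a_0=0,a_1,a_2,\dots$ enumerate the non-negative rationals. Whenever we assume (LL), we use the sequence
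$$H_n(t,x,p)=\max_{j\le n}\,[a_j|p|-\ell(t,x,a_j)]. \tag{3.2}$$
The function $\ell$ is non-decreasing in $a$, because $L$ is convex and even. Approximating any speed from below by rationals, we see that $H_n\nearrow H$. Hence (3.2) is an approximating sequence.

**Proposition 3.2.** *There is $C=C(K,T,M,C_0,\|g\|_\infty)$ such that, for all $n$ and all $t\in[-T,0)$,*
$$Lip(u_n(t))\le\min\{C|t|^{-1/2},\ Lip(g)+C\}.$$

**Proof.** We may assume that $g$ is Lipschitz and belongs to $D(\Delta)$. Indeed, $P_\epsilon g$ has these properties, $\|P_\epsilon g\|_\infty\le\|g\|_\infty$ and $Lip(P_\epsilon g)\le e^{\kappa\epsilon}Lip(g)$. The estimate passes to the limit $\epsilon\to0$ by lemma 2.1 and (R4).

Fix $n$. Write $v=u_n$, $z=|\nabla v|$, $f=H_n(\nabla v)$ and $N=\max_{j\le n}a_j$, and let $\mathbf e$ be the direction of $\nabla v$, as in lemma 3.1. Let $a(\tau,x)$ be the first $a_j$ which attains the maximum in (3.2) at $p=\nabla v(\tau,x)$. Put
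$$\lambda(\tau,x)=\ell(\tau,x,a(\tau,x)),\qquad b=a\,\mathbf e .$$
Then $f=\langle b,\nabla v\rangle-\lambda$. Since $f\ge-M$, we have $0\le\lambda\le M+Nz$.

**Step 1. Regularity.** By lemma 1.1, $v\in H^1([-T,0],L^2)\cap L^2([-T,0],D(\Delta))$. By lemma 3.1, $z\in L^2([-T,0],D(\mathcal E))$.

For a.e. $\tau$, $f(\tau)$ is the maximum of finitely many functions $a_jz-\ell(\tau,\cdot,a_j)$ in $D(\mathcal E)$; those with $\ell\equiv+\infty$ can be discarded. Locality of $\nabla$ and (LL) give
$$|\nabla f-a\nabla z|\le C_0(1+\lambda)\quad\text{a.e.} \tag{3.3}$$
Thus $f\in L^2([-T,0],D(\mathcal E))$, and lemma 1.1 gives $\partial_\tau v,\Delta v\in L^2([-T,0],D(\mathcal E))$. In particular $\nabla v\in H^1([-T,0],L^2(m;Y))$. Therefore $z\in H^1([-T,0],L^2)$ and
$$\partial_\tau z=\langle\mathbf e,\nabla\partial_\tau v\rangle=\langle\mathbf e,\nabla f\rangle-\tfrac12\langle\mathbf e,\nabla\Delta v\rangle. \tag{3.4}$$
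This also holds a.e. on $\{z=0\}$, where both sides vanish.

**Step 2. The linearised operator.** We write $\mathcal Lw\ge F$ if, for a.e. $\tau$ and all bounded $\psi\ge0$ in $D(\mathcal E)$,
$$\int\psi\,[\partial_\tau w-\langle b,\nabla w\rangle]-\frac12\mathcal E(\psi,w)\ge\int\psi F .$$
Equalities are understood in the same way. By (3.4), (3.3) and (3.1),
$$\mathcal Lz\ge-\kappa z-C_0(1+\lambda). \tag{3.5}$$
The equation for $v$ reads $\mathcal Lv=-\lambda$. The chain and Leibniz rules then give, for any constant $R$,
$$\mathcal L(R-v)^2=2(R-v)\lambda+z^2. \tag{3.6}$$
We have no bound on $\lambda$ uniform in $n$, but for large $R$ it has opposite signs in (3.5) and (3.6).

**Step 3. The maximum principle.** Fix $t<0$. On $[t,0]$ let $\chi(\tau)=\chi_0+\chi_1|\tau|$, with $\chi_0,\chi_1\ge0$, and set
$$R=B+\tfrac12C_0\chi(t),\qquad D=\tfrac14(\chi_1+\kappa\chi(t))^2+C_0\chi(t),\qquad w=\chi z+(R-v)^2 .$$
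Since $2(R-v)\ge C_0\chi$ and $\lambda\ge0$, formulas (3.5) and (3.6) give
$$\mathcal Lw\ge z^2-(\chi_1+\kappa\chi(t))z-C_0\chi(t)\ge-D .$$
Hence $y=w-\|w(0)\|_\infty-D|\tau|$ satisfies $\mathcal Ly\ge0$ and $y(0)\le0$. By truncation, the inequality $\mathcal Ly\ge0$ can be tested with unbounded $\psi\ge0$ in $D(\mathcal E)$. Taking $\psi=y^+$,
$$\frac12\frac d{d\tau}\|y^+\|^2\ge\frac12\|\nabla y^+\|^2-N\|y^+\|\,\|\nabla y^+\|\ge-\frac{N^2}2\|y^+\|^2 .$$
So $e^{N^2\tau}\|y^+\|^2$ is non-decreasing and vanishes at $\tau=0$. It follows that $y\le0$, and therefore
$$\chi(t)z(t)\le\chi_0Lip(g)+(R+B)^2+D|t| .$$

The choice $(\chi_0,\chi_1)=(1,0)$ gives $z(t)\le Lip(g)+C$. For $(\chi_0,\chi_1)=(0,|t|^{-1/2})$ we have $\chi(t)=|t|^{1/2}$ and $D|t|=\frac14(1+\kappa|t|)^2+C_0|t|^{3/2}$, so $|t|^{1/2}z(t)\le C$. We conclude by (R1). ∎

**Corollary 3.3.** *For $t<0$, $u_n(t,x)\searrow u(t,x)$ at every $x$. The function $u$ is continuous on $[-T,0)\times S$, and points 1) and 3) of theorem 1 hold.*

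**Proof.** Pointwise convergence and the Lipschitz bounds follow from proposition 3.2 and (R4).

Let $s<0$, or $s=0$ if $g$ is Lipschitz. On $[-T,s]$ the functions $H_n(\nabla u_n)$ are uniformly bounded. Applying (1.2) to $u_n-u_k$ with $\eta(r)=r^2$, we see that $u_n\to u$ in $W([-T,s])$. By (2.2), $Au=H(\nabla u)$. Since $u(s)\in D(\mathcal E)$, lemma 1.1 gives the stated regularity. By (R4), $u$ is continuous on $[-T,s]\times S$.

Let $g$ be continuous at $x$ and let $\epsilon>0$. For small $\delta$, the Lipschitz functions
$$g_\pm=g(x)\pm\big[\epsilon+2\sup|g|\cdot\min\{1,d(x,\cdot)/\delta\}\big]$$
satisfy $g_-\le g\le g_+$. The corresponding functions $u_\pm$ are continuous on $Q$, and $u_-\le u\le u_+$ by lemma 2.1. Since $\epsilon$ is arbitrary, $u(t,y)\to g(x)$ as $(t,y)\to(0,x)$.

Finally, two weak solutions with gradients bounded by $R$ also solve the equation with Hamiltonian $H(\pi_Rp)$, where $\pi_R$ is the projection onto the ball of radius $R$. This Hamiltonian is Lipschitz, so uniqueness follows from lemma 2.1. ∎

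## § 4. Admissible curves and the value function

Fix $t\in[-T,0)$. In this section and the next, $\iint$ is over $[t,0]\times S$.

**Test functions.** We write $\phi\in\mathcal T$ if $\phi\in C^1([t,0],L^2)$, $\phi(\tau)\in D(\Delta)$ for all $\tau$, and $\phi,\partial_\tau\phi,\Delta\phi$ are bounded uniformly in $\tau$. In the $RCD$ setting, such a $\phi$ is Lipschitz in $x$, uniformly in $\tau$. This follows from (R2) and the identity $\phi=P_1\phi-\frac12\int_0^1P_s\Delta\phi\,ds$.

**The equation.** We consider Borel curves of probability measures $(\mu_\tau)_{\tau\in[t,0]}$ with $\mu_t=\nu$ and $\mu_\tau=\rho_\tau m$ for $\tau>t$, together with Borel drifts $V\colon[t,0]\times S\to Y$. The Fokker-Planck equation is
$$\int\phi(0)\rho_0-\int\phi(t)\,d\nu=\iint\big[A\phi+\langle V,\nabla\phi\rangle\big]\rho\qquad\text{for all }\phi\in\mathcal T. \tag{4.1}$$

**The two classes.** In the Dirichlet form setting, and for $\nu$ with density in $L^2$, $\mathcal A_2(t,\nu)$ consists of the solutions of (4.1) with $\rho_0\in L^2$ and $\rho,\ \rho|V|\in L^2([t,0]\times S)$. In the $RCD$ setting, and for arbitrary $\nu$, $\mathcal A_1(t,\nu)$ consists of the solutions with $\iint\rho|V|<+\infty$. In both cases all the integrals in (4.1) converge.

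**Lemma 4.1.** *Let $\phi\in W([t,0])$, $A\phi=f$ and $\phi(0)=\gamma$. The identity in (4.1) holds for $\phi$ in each of the following cases:*

*a) $(\mu,V)\in\mathcal A_2(t,\nu)$ and $f\in L^2([t,0]\times S)$;*

*b) $(\mu,V)\in\mathcal A_1(t,\nu)$, $f$ is bounded, and $\gamma$ is bounded and Lipschitz.*

**Proof.** Let $\Pi_k=k\int_0^{1/k}P_s\,ds$. The operator $\Delta\Pi_k=2k(P_{1/k}-1)$ is bounded on $L^2$ and on $L^\infty$.

Define $\gamma_k$ by truncating $\gamma$ at height $k$ and applying $\Pi_k$. Define $f_k$ by truncating $f$, mollifying in time and applying $\Pi_k$. Then $\gamma_k\to\gamma$ and $f_k\to f$ in $L^2$. The functions $\gamma_k,\Delta\gamma_k,f_k,\Delta f_k$ are bounded, and $f_k\in C([t,0],D(\Delta))$. Hence the function $\phi_k$ given by (1.1) with these data belongs to $\mathcal T$. Since $\phi_k\to\phi$ in $W([t,0])$, case a) follows.

In case b), the $f_k$ are uniformly bounded. By (1.1) and (R1)–(R3), the $\phi_k$ are uniformly bounded and uniformly Lipschitz in $x$. Thus $\phi_k(t)\to\phi(t)$ and $\gamma_k\to\gamma$ everywhere, by (R4). Along a subsequence, $f_k\to f$ and $\nabla\phi_k\to\nabla\phi$ a.e. We conclude by dominated convergence. ∎

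**Beginning of the proof of theorems 1 and 2.** Corollary 3.3 gives points 1) and 3) of theorem 1, and lemma 2.3 gives point 2) of theorem 2. The next lemma is one half of the variational formulas.

**Lemma 4.2.** *We have $\int u(t)\,d\nu\le J(\mu,V)$ in each of the following cases:*

*a) (L) holds and $(\mu,V)\in\mathcal A_2(t,\nu)$;*

*b) the hypotheses of theorem 1 hold and $(\mu,V)\in\mathcal A_1(t,\nu)$.*

*In case b), if $g$ is Lipschitz, then*
$$J(\mu,V)-\int u(t)\,d\nu=\iint\big[L(V)+H(\nabla u)+\langle V,\nabla u\rangle\big]\rho. \tag{4.2}$$

**Proof. Case a).** By lemma 4.1 we can test with $u_n$. For $n\ge j$ we have $H_n\ge H_j$, so
$$\int u_n(t)\,d\nu\le\int g\rho_0-\iint\big[H_j(\nabla u_n)+\langle V,\nabla u_n\rangle\big]\rho .$$
The double integral is a convex continuous function of $\nabla u_n\in L^2$, hence weakly lower semicontinuous. Let $n\to+\infty$, using lemma 2.2, and then $j\to+\infty$, using monotone convergence. We obtain
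$$\int u(t)\,d\nu\le\int g\rho_0-\iint\big[H(\nabla u)+\langle V,\nabla u\rangle\big]\rho\le J(\mu,V),$$
where the last inequality comes from (2).

**Case b), $g$ Lipschitz.** By corollary 3.3, $Au=H(\nabla u)$ is bounded. Lemma 4.1 with $\phi=u$ gives (4.2), and the integrand there is non-negative by (2).

**Case b), $g$ Borel.** We regularise the Lagrangian together with the final cost. For $\epsilon\in(0,1]$, let $c_\epsilon=\kappa cB\sqrt\epsilon$ and
$$\ell^\epsilon(\tau,x,a)=P_\epsilon[\ell(\tau,\cdot,a)](x)+c_\epsilon a ,$$
with the value $+\infty$ when $\ell(\tau,\cdot,a)\equiv+\infty$. By (R1)–(R3), this Lagrangian satisfies (L) and (LL), with $e^\kappa C_0$ in place of $C_0$. Let $H_n^\epsilon$, $u_n^\epsilon$ and $u^\epsilon$ be built from $\ell^\epsilon$ and the Lipschitz final cost $P_\epsilon g$.

By (R2), $|\nabla P_\epsilon u_n|\le cB\epsilon^{-1/2}$. Together with (R3), this gives
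$$P_\epsilon|\nabla u_n|\ge e^{-\kappa\epsilon}|\nabla P_\epsilon u_n|\ge|\nabla P_\epsilon u_n|-c_\epsilon .$$
Apply $P_\epsilon$ to the inequalities $Au_n\ge a_j|\nabla u_n|-\ell(\cdot,a_j)$, $j\le n$. We get $A(P_\epsilon u_n)\ge H_n^\epsilon(\nabla P_\epsilon u_n)$, so $P_\epsilon u_n\le u_n^\epsilon$ by lemma 2.1. In the limit, $P_\epsilon u(t)\le u^\epsilon(t)$, and this holds everywhere because both sides are continuous. The Lipschitz case now yields
$$\int P_\epsilon u(t)\,d\nu\le\iint\ell^\epsilon(\tau,x,|V|)\,\rho+\int(P_\epsilon g)\,\rho_0. \tag{4.3}$$

We may assume $J(\mu,V)<+\infty$. By (LL),
$$0\le\ell^\epsilon(\tau,x,|V|)\le C_0[1+\ell(\tau,x,|V|)]+\kappa cB|V|,$$
and the right side is integrable against $\rho$. By (R3) and (R4), $P_\epsilon\psi\to\psi$ everywhere for each bounded Lipschitz $\psi$. This applies to $u(t)$ and to every finite $\ell(\tau,\cdot,a)$. Also $P_\epsilon g\to g$ boundedly and in measure. By dominated convergence, (4.3) tends to the desired inequality as $\epsilon\to0$. ∎

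## § 5. Solving Fokker-Planck with a bounded drift

Let $V$ be a bounded Borel drift. For $\gamma\in L^2$ and $f\in L^2([t,0]\times S)$, lemma 2.1 gives a unique solution $\phi=\phi[\gamma,f]$ of
$$A\phi+\langle V,\nabla\phi\rangle+f=0,\qquad\phi(0)=\gamma .$$
It is linear and continuous in $(\gamma,f)$. By comparison, it is non-negative when $\gamma,f\ge0$, and $|\phi|\le\|\gamma\|_\infty+T\|f\|_\infty$.

**Proposition 5.1.** *Let $V$ be bounded. Suppose either that a) $\nu$ has a density in $L^2$, or that b) we are in the $RCD$ setting and $\nu$ is arbitrary. Then there is $\mu$ such that $(\mu,V)$ belongs to $\mathcal A_2(t,\nu)$ in case a), to $\mathcal A_1(t,\nu)$ in case b), and*
$$\int\phi[\gamma,f](t)\,d\nu=\int\gamma\rho_0+\iint f\rho\qquad\text{for all bounded }\gamma,f. \tag{5.1}$$

**Proof.** The left side of (5.1) is a positive linear functional of $(\gamma,f)$. In case a) it is continuous in $L^2$. Riesz's theorem gives non-negative $\rho_0$ and $\rho$ in $L^2$, and (5.1) holds for all square integrable data.

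In case b), let $(\gamma_k,f_k)$ be uniformly bounded and tend to $0$ a.e. The functions $\phi[\gamma_k,f_k](t)$ are uniformly bounded and tend to $0$ in $L^2$. They are uniformly Lipschitz by point 3) of lemma 2.1, so they tend to $0$ everywhere by (R4). Hence their $\nu$-integrals tend to $0$. The functional is therefore a finite measure on the disjoint union of $S$ and $[t,0]\times S$, absolutely continuous with respect to $m$ and $d\tau\,dm$. The Radon-Nikodym theorem gives $\rho_0$ and $\rho$.

In both cases $\phi[1,0]=1$, and $\phi[0,\chi](t)=\int_t^0\chi\,d\tau$ when $\chi$ depends only on time. Thus $\rho_0$ and almost all $\rho_\tau$ are probability densities. We set $\rho_\tau=1$ at the remaining times in $(t,0)$, and $\mu_t=\nu$.

Finally, each $\phi\in\mathcal T$ equals $\phi[\phi(0),f]$ with $f=-A\phi-\langle V,\nabla\phi\rangle$. This $f$ is square integrable in case a) and bounded in case b). So (5.1) gives (4.1). ∎

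**End of the proof of theorem 1 and of point 1) of theorem 2.**

**Step 1. Feedback drifts.** Let $(G,v)$ be either $(H_n,u_n)$ or, under the hypotheses of theorem 1 with $g$ Lipschitz, $(H,u)$. Fix a Borel version of $\nabla v$, bounded in the second case.

Consider the set of $(\tau,x,\xi)$ with $-\xi\in\partial_pG(\tau,x,\nabla v(\tau,x))$. It is Borel, because the subgradient inequality need only be checked on a countable dense subset of $Y$. Its sections are non-empty, because $G$ is convex and continuous in $p$. The Jankov-von Neumann theorem ([14], theorem 18.1) gives a universally measurable selection, which agrees a.e. with a Borel drift $V$. We can take $V$ bounded, because $H_n$ is Lipschitz and $H$ is Lipschitz on bounded sets.

Put $f=-G(\nabla v)-\langle V,\nabla v\rangle$. Then $f$ is square integrable and $v=\phi[g,f]$. The choice of $V$, the inequality $G\le H$ and the Fenchel-Moreau theorem give
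$$f=\sup_p\,[-\langle V,p\rangle-G(p)]\ge\sup_p\,[-\langle V,p\rangle-H(p)]=L(V)\ge0\quad\text{a.e.}$$
Let $\mu$ be given by proposition 5.1. By positivity, $v(t)\ge\phi[g,\min(f,k)](t)$ a.e. Under the hypotheses of theorem 1, this holds everywhere, since both sides are continuous. Using (5.1) and letting $k\to+\infty$,
$$\int v(t)\,d\nu\ge\int g\rho_0+\iint f\rho\ge J(\mu,V). \tag{5.2}$$

**Step 2. The infimum.** Take $v=u_n$ in (5.2) and let $n\to+\infty$. We have $\int u_n(t)\,d\nu\to\int u(t)\,d\nu$, by lemma 2.2 for theorem 2 and by corollary 3.3 for theorem 1. Together with lemma 4.2, this proves point 2) of theorem 1 and point 1) of theorem 2.

**Step 3. The minimisers.** Under the hypotheses of theorem 1, let $g$ be Lipschitz. Taking $v=u$ in (5.2) gives a minimal pair. By (4.2), a pair is minimal exactly when $L(V)+H(\nabla u)+\langle V,\nabla u\rangle=0$ a.e. on $\{\rho>0\}$. This is the condition $-V\in\partial_pH(\nabla u)$.

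If $H$ is differentiable in $p$, every minimal pair therefore solves (4.1) with the same bounded drift $-D_pH(\nabla u)$. For this drift consider $\phi[\gamma,f]$, with $f$ bounded and $\gamma$ bounded and Lipschitz. Its gradient is bounded by lemma 2.1, so $A\phi[\gamma,f]$ is bounded and lemma 4.1 applies. Hence every minimal pair satisfies (5.1) for these data. This determines $\rho_0$ and $\rho$, and point 4) of theorem 1 follows. ∎

## § 6. A counterexample without curvature

We prove point 3) of theorem 2. The space consists of two atoms joined by infinitely many arcs. Each arc begins with a thin barrier, which is cheap to cross when $h$ is superquadratic. After the barrier, the weight of the arc carries the particle quickly to the other atom.

**Step 1. The parameters.** Let $\ell(a)=\sup_{r\ge0}[ar-h(r)]$, so that $\ell(0)=0$. Given $\epsilon>0$, there are arbitrarily large $r$ with $h(r)\ge r^2/\epsilon$. Put $a=r/\epsilon$. By convexity, $h(r')\ge ar'$ for $r'\ge r$, and so $\ell(a)\le ar=\epsilon a^2$.

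For $k\ge1$ let $q_k=2^{k+1}$. By the above, we can choose $\alpha_k\ge2q_k$ with $\ell(\alpha_k)\le\alpha_k^2/q_k^2$. Let $\delta_k=2q_k/(\alpha_k+2q_k)$, so that $\alpha_k\delta_k=2q_k(1-\delta_k)$. Define three functions of $y\in[0,1]$ by
$$(\psi_k,\sigma_k,V_k)=\begin{cases}\big(e^{\alpha_ky},\ \ \frac{2q_k}{\alpha_k}e^{-\alpha_ky},\ \ \alpha_k\big)&\text{if }y\le\delta_k,\\[4pt]\big(e^{2q_k(1-y)},\ \ e^{-2q_k(1-y)},\ \ 0\big)&\text{if }y>\delta_k.\end{cases}$$
The function $\psi_k$ is Lipschitz and $\psi_k(0)=\psi_k(1)=1$. Direct computation gives
$$\sigma_k\big(\psi_kV_k-\tfrac12\psi_k'\big)=q_k\quad\text{a.e.},\qquad\psi_k\sigma_k\le1, \tag{6.1}$$
$$\int_0^1\sigma_k\,dy\le\frac{2q_k}{\alpha_k^2}+\frac1{2q_k}\le\frac1{q_k},\qquad\int_0^1\ell(V_k)\psi_k\sigma_k\,dy=\frac{2q_k}{\alpha_k}\,\delta_k\,\ell(\alpha_k)\le4. \tag{6.2}$$

**Step 2. The space.** In $\mathbf R^2$ with the sup norm, let
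$$S_k=\{(y,k^{-1}\min(y,1-y)):y\in[0,1]\},\qquad S=([0,1]\times\{0\})\cup\bigcup_{k\ge1}S_k .$$
The set $S$ is compact. Each arc $S_k$ joins $o=(0,0)$ to $o'=(1,0)$ and is parametrised isometrically by $y$. We give $S_k$ the measure $\sigma_k\,dy$. By (6.2), the arcs have total mass at most $\frac12$. Dividing the remaining mass equally between $o$ and $o'$, we get a probability measure $m$ of full support.

Let $D(\mathcal E)$ consist of the $f\in L^2$ which belong to $H^1(0,1)$ on each arc, have endpoint values $f(o)$ and $f(o')$ there, and satisfy
$$\mathcal E(f,f):=\sum_k\int_{S_k}|f'|^2\sigma_k\,dy<+\infty .$$
Each $\sigma_k$ is bounded above and away from zero, so $\mathcal E$ is closed. We are in the Dirichlet form setting, with $Y=\mathbf R$, $\nabla f=f'$ on the arcs and $\nabla f=0$ at the atoms.

We check that $\mathcal E=2Ch$. Recall that $2Ch$ is the lower semicontinuous envelope in $L^2$ of $\int(\mathrm{lip}f)^2$, where $f$ is Lipschitz and $\mathrm{lip}f$ is its local slope. Since $|\nabla f|\le\mathrm{lip}f$ and $\mathcal E$ is closed, $\mathcal E\le2Ch$.

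If $f$ is Lipschitz and constant near $o$ and near $o'$, then $|\nabla f|=\mathrm{lip}f$ a.e. It thus suffices to show that such functions are dense in $D(\mathcal E)$. Given $f\in D(\mathcal E)$, we make three approximations.

1. On the arcs $S_k$ with $k>N$, replace $f$ by the affine function of $y$ with the same endpoint values. The error tends to $0$ in $D(\mathcal E)$ as $N\to+\infty$, because the total mass of these arcs tends to $0$.
2. Approximate this affine function, simultaneously on all those arcs, by uniformly Lipschitz functions of $y$ which have the same endpoint values, are constant near $0$ and $1$, and whose derivatives converge a.e.
3. On each of the first $N$ arcs, approximate $f$ in $H^1(0,1)$ by Lipschitz functions which have the same endpoint values and are constant near the endpoints.

The resulting functions are locally Lipschitz on the compact set $S$, hence Lipschitz. So $\mathcal E=2Ch$, and $S$ is infinitesimally Hilbertian.

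**Step 3. Every solution satisfies $w(t,o)\le w(t,o')$.** Let $w$ be a bounded weak solution of (1) on $[-T,0)$, with $H=h(|p|)$. For $t<s<0$, put
$$v=\frac1{s-t}\int_t^sw(\tau)\,d\tau\in D(\mathcal E),\qquad D=\frac{2\|w\|_\infty}{s-t}.$$
The equation and Jensen's inequality give, for all bounded $\psi\ge0$ in $D(\mathcal E)$,
$$\frac12\mathcal E(v,\psi)+\int h(|\nabla v|)\psi\le D\int\psi .$$
Take $\psi=\psi_k$ on $S_k$ and $\psi=1$ elsewhere. Then $\int\psi\le2$ by (6.1). Off $S_k$ we use $h\ge0$, and on $S_k$ we use $h(|v'|)\ge-V_kv'-\ell(V_k)$. By (6.1) and (6.2),
$$2D\ge\int_0^1v'\big(\tfrac12\psi_k'-\psi_kV_k\big)\sigma_k\,dy-4=q_k\,[v(o)-v(o')]-4 .$$
Letting $k\to+\infty$ gives $v(o)\le v(o')$. Since $o$ and $o'$ are atoms, $w(\cdot,o)$ and $w(\cdot,o')$ are continuous. Letting $s\searrow t$, we get $w(t,o)\le w(t,o')$ for all $t<0$.

The function $g=1-y$ is 1-Lipschitz, and $g(o)=1>0=g(o')$. Convergence in measure implies convergence at the atoms, so $w(t)$ cannot converge to $g$ in measure. ∎
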